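# A short proof of polynomial solvability for flow problems with strictly convex separable quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minoux (1984) showed that a feasible network flow problem with finite bounds and a strictly convex separable quadratic cost can be solved exactly in polynomial time by a combinatorial method. We give a short proof, using a different algorithm. One inequality on cycles shows that a rough approximate solution, computed from the optimum of the problem without bounds, reveals the exact optimal flow on some arc. That arc is deleted and the process is repeated. For integer data, $N$ nodes, $M$ arcs and quadratic weights between $1$ and $W$, this takes $O(M^2N^2\log(2MW))$ arithmetic operations, which is within the bound that Minoux proves. If $M\le N^2$, replacing a maximum flow subroutine by Orlin's linear cost flow algorithm gives the strongly polynomial bound $O(M^2N^2\log N)$.

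**Keywords:** Network flows, quadratic programming, variable fixing, strongly polynomial algorithms

## 1. Introduction

Fitting a matrix to prescribed row and column sums by least squares, or projecting a point onto a polyhedron of flows, amounts to minimizing

$$\sum_{u\in U}\tfrac12 w_u(\varphi_u-\bar\varphi_u)^2,\qquad w_u>0,$$

over the feasible flows of a network. Kozlov, Tarasov and Khachian (1979) solved such problems in polynomial time by the ellipsoid method. Minoux (1984, Theorem 2) did so by extending the scaling technique of Edmonds and Karp (1972). For integer data, his proof gives

$$O\big(MN^2(\log c_{\max}+M\log W+M\log M)\big) \tag{1}$$

operations, followed by a rounding step. Here $c_{\max}$ bounds the capacities and $W$ the cost coefficients, and his count takes $M=O(N^2)$. The printed statement has $M\log N$ where the proof yields $M\log W$. We shall meet both forms of the bound.

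Minoux approximates the optimum, bounds its denominators by a determinant of the Kuhn–Tucker system, and recovers it by continued fractions. Later work has followed two lines.

– *Other approximation methods.* These include scaling for general convex costs (Ahuja, Magnanti and Orlin, 1993, Section 14.5; Hochbaum and Shanthikumar, 1990) and $\varepsilon$-relaxation (Bertsekas, Polymenakos and Tseng, 1997). The simplest one known to us is the cancel-and-tighten method of Goldberg and Tarjan (1989). Karzanov and McCormick (1997) extended it to convex costs, and also obtained exact solutions in the quadratic case.

– *Successive identification of variables,* after Tardos (1985). Granot and Skorin-Kapov (1990) removed the dependence on the right-hand sides and linear costs for strictly convex quadratic programs. Végh (2016) obtained the strongly polynomial bound $O(M^4\log M)$ for quadratic flows, and Cui, Li and Miao (2026) treated general integer constraint matrices. The last two papers allow $w_u=0$, which we do not. Both identify variables that lie away from their bounds. To find the scale at which a new one appears, Végh solves a minimum ratio cycle problem, and Cui et al. solve two linear programs.

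Our aim is to show that the second line gives a very short proof if one identifies variables that lie *at* their bounds. Let $\psi$ be the optimum when the bounds are ignored. If $\psi$ is infeasible, every feasible flow is at some distance from it, and this forces a large reduced cost on some arc, whatever the potentials. In a nearly optimal solution, such an arc already carries its optimal flow.

Both facts take a few lines to deduce from the same inequality (Property 1). The proof needs no Kuhn–Tucker theorem, no piecewise linear approximation, no separation estimate for rational solutions and no continued fractions. The only outside tools for Theorem 1 are Gaussian elimination and a maximum flow algorithm.

Several ingredients are borrowed, and we prove them in full. Lemma 1 is the cancel-and-tighten step. Lemma 2 is a convex version of Tardos's arc fixing argument, in the form used by Goldberg and Tarjan. Lemma 3 plays the part of Tardos's projection of the cost vector. Our contribution is to measure the distance to $\psi$ in a weighted norm that makes Lemma 3 immediate, and to combine these steps into the proof below.

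## 2. Quadratic separable cost flows and reduced costs

Let $G=[X,U]$ have $N$ nodes and $M\ge1$ arcs. Loops can be optimized separately and isolated nodes discarded, so we assume that there are none. Thus $2\le N\le 2M$. In the incidence matrix $A$, the column of arc $u=(i,j)$ has $-1$ in row $i$ and $+1$ in row $j$. The problem is

$$\text{(P)}\qquad \text{minimize }\ \gamma(\varphi)=\sum_{u\in U}\tfrac12 w_u(\varphi_u-\bar\varphi_u)^2\quad\text{subject to }\ A\varphi=d,\quad b\le\varphi\le c .$$

All data are integers, and $1\le w_u\le W$. Minoux's problem has $d=0$. We allow any $d$ because arcs will be deleted; the numbers $M$ and $N$ always refer to the original graph.

A *flow* is a solution of $A\varphi=d$, and it is *feasible* if $b\le\varphi\le c$. Like Minoux, we assume that a feasible flow exists, though none need be given. By compactness and strict convexity, (P) has a unique optimal solution $\varphi^*$. An *operation* is an arithmetic operation or a comparison.

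An arc $u=(i,j)$ carries two opposite *moves*. The move from $i$ to $j$ increases $\varphi_u$, and is *open* if $\varphi_u<c_u$. The move from $j$ to $i$ decreases $\varphi_u$, and is open if $\varphi_u>b_u$. Given node potentials $\pi$, the *reduced cost* of $u$ is

$$r_u=w_u(\varphi_u-\bar\varphi_u)+\pi_i-\pi_j .$$

The *price* of the first move is $r_u$, and that of the second is $-r_u$. Pushing an amount $t$ along a move raises its price by $w_ut$.

A *cycle* is a simple closed path of moves on distinct arcs, so it has at most $N$ moves. Its *slope* $s_C(\varphi)$ is the sum of their prices. The potentials cancel in this sum. Hence $s_C(\varphi)$ does not depend on $\pi$, and it is the derivative of $\gamma$ when flow is pushed around $C$.

**Property 1.** *Let $\varphi$ and $\varphi'$ be flows that differ on an arc $v$. There is a cycle $C$ through $v$ that uses only arcs on which they differ, each in the direction taking $\varphi_u$ towards $\varphi'_u$. It satisfies*

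$$s_C(\varphi')-s_C(\varphi)\ \ge\ w_v|\varphi'_v-\varphi_v| . \tag{2}$$

**Proof.** On each arc where the flows differ, select the move towards $\varphi'_u$ and give it the load $|\varphi'_u-\varphi_u|$. Since $A(\varphi'-\varphi)=0$, the load entering any set of nodes equals the load leaving it. Let the selected move on $v$ go from $i$ to $j$. No load leaves the set of nodes reachable from $j$ by selected moves. So none enters it, and it contains $i$. This gives $C$. The left side of (2) equals $\sum_{u\in C}w_u|\varphi'_u-\varphi_u|$. □

## 3. Approximate solution by cancelling and tightening

For $\varepsilon>0$, call a pair $(\varphi,\pi)$ *$\varepsilon$-optimal* if $\varphi$ is a feasible flow and every open move has price at least $-\varepsilon$.

**Lemma 1.** *An $\varepsilon$-optimal pair can be turned into a $(1-1/N)\varepsilon$-optimal pair in $O(MN)$ operations.*

**Proof.** Call a move *admissible* if it is open and has negative price. There is at most one such move on each arc. To *cancel* a cycle of admissible moves, push flow around it until one of them reaches price $0$ or ceases to be open. The prices of these moves rise but remain nonpositive, so the opposite moves have nonnegative prices. Thus the pair stays $\varepsilon$-optimal, at least one admissible move disappears, and none is created.

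Now give the nodes numbers $n_i\in\{1,\dots,N\}$, in increasing order, as follows. Start at any unnumbered node and follow admissible moves through unnumbered nodes. If a node repeats, cancel the cycle found. If the walk cannot continue, give its last node the next number. In either case start a new walk, until all nodes are numbered.

There are at most $M+N$ walks, each of at most $N$ steps. Keep a list of admissible moves at each node, and discard unusable entries as they are met. The total work is then $O(MN)$. At the end, every admissible move goes from a higher number to a lower one.

Finally add $\varepsilon n_i/N$ to each $\pi_i$. The price of an open move from $i$ to $j$ changes by $\varepsilon(n_i-n_j)/N$. If $n_i>n_j$, it becomes at least $-\varepsilon+\varepsilon/N$. If $n_i<n_j$, the price was nonnegative, and it becomes at least $-\varepsilon(N-1)/N$. □

We call one application of Lemma 1 a *round*.

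## 4. Exact determination of the flow on one arc

We first show that an arc with a large reduced cost is settled.

**Lemma 2.** *If $(\varphi,\pi)$ is $\varepsilon$-optimal and $|r_v|\ge N\varepsilon$, then $\varphi^*_v=\varphi_v\in\{b_v,c_v\}$.*

**Proof.** The move on $v$ of price $-|r_v|<-\varepsilon$ is not open, so $\varphi_v\in\{b_v,c_v\}$. Suppose that $\varphi^*_v\ne\varphi_v$, and apply Property 1 with $\varphi'=\varphi^*$. The moves of $C$ are open at $\varphi$, so the one on $v$ has price $+|r_v|$. Therefore

$$s_C(\varphi^*)\ \ge\ s_C(\varphi)\ \ge\ N\varepsilon-(N-1)\varepsilon\ >\ 0 .$$

The opposite moves are open at $\varphi^*$. Pushing a small amount backwards around $C$ then lowers the cost of $\varphi^*$, a contradiction. □

To produce such an arc, consider the problem without bounds. Put $D=\operatorname{diag}(w_u)$, and define $\pi^0$ and $\psi$ by

$$AD^{-1}A^{T}\pi^0=d-A\bar\varphi,\qquad \psi=\bar\varphi+D^{-1}A^{T}\pi^0 . \tag{3}$$

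The system is solvable, because $AD^{-1}A^T$ has the same range as $A$ and a flow exists. Then $\psi$ is a flow, and all reduced costs of $(\psi,\pi^0)$ vanish. In particular $s_C(\psi)=0$ for every cycle $C$. The gradient of $\gamma$ at $\psi$ is $A^T\pi^0$, which is orthogonal to every difference of two flows. So by convexity $\psi=\varphi^*$ whenever $\psi$ is feasible.

Measure the distance from a flow to $\psi$ by

$$\delta(\varphi)=\max_{u\in U}\,w_u|\varphi_u-\psi_u| .$$

**Lemma 3.** *For every flow $\varphi\ne\psi$ and all potentials $\pi$, some arc $u$ has $|r_u|\ge\delta(\varphi)/N$.*

**Proof.** Apply Property 1 with $\varphi'=\psi$ and an arc $v$ attaining $\delta(\varphi)$. It gives $s_C(\varphi)\le-\delta(\varphi)$, and $s_C(\varphi)$ is a sum of at most $N$ prices. □

It remains to find a feasible starting flow that is not needlessly far from $\psi$. The usual construction of a feasible flow suffices. We use the algorithm of Dinic (1970), which finds a maximum flow on $n$ nodes and $m$ arcs by augmenting along simple paths, in $O(mn^2)$ additions, subtractions and comparisons.

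**Lemma 4.** *Let $\kappa=2MW$. In $O(MN^2)$ operations one can find a feasible flow $\varphi^0$ such that*

$$\delta(\varphi^0)\le\kappa\,\delta(\varphi)\quad\text{for every feasible flow }\varphi . \tag{4}$$

**Proof.** Let $\chi_u$ be the point of $[b_u,c_u]$ nearest to $\psi_u$, and let $V=\sum_u|\chi_u-\psi_u|$. Every feasible flow satisfies

$$|\varphi_u-\psi_u|=|\varphi_u-\chi_u|+|\chi_u-\psi_u|\qquad(u\in U), \tag{5}$$

and hence $\delta(\varphi)\ge V/M$.

The node surpluses of $\chi$ are $A\chi-d=A(\chi-\psi)$, and the positive ones add up to at most $V$. Send them to the nodes in deficit by a maximum flow computation, giving the increasing and decreasing moves on $u$ the capacities $c_u-\chi_u$ and $\chi_u-b_u$. Since (P) is feasible, all the surplus is sent and we obtain a feasible flow $\varphi^0$. The augmenting paths are simple and carry at most $V$ in total, so $|\varphi^0_u-\chi_u|\le V$. By (5), $\delta(\varphi^0)\le 2WV$. □

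## 5. A polynomial algorithm for the exact solution

**Algorithm A.**

(a) Compute $\psi$ and $\pi^0$ from (3). If $\psi$ is feasible, or no arc remains, stop and return $\psi$ together with the recorded values.

(b) Compute $\varphi^0$ by Lemma 4. Set $\varphi=\varphi^0$, $\pi=\pi^0$ and $\varepsilon=\delta(\varphi^0)$.

(c) While $|r_u|<N\varepsilon$ for all arcs $u$, perform a round and replace $\varepsilon$ by $(1-1/N)\varepsilon$.

(d) Choose an arc $v$ with $|r_v|\ge N\varepsilon$ and record $\varphi_v$. Subtract $\varphi_v$ times column $v$ of $A$ from $d$, delete $v$, and go to (a).

**Theorem 1.** *Let (P) be feasible, with integer data and $1\le w_u\le W$. Algorithm A finds its exact optimal solution in $O(M^2N^2\log(2MW))$ operations, on rational numbers of length polynomial in the size of (P).*

**Proof.** *Correctness.* In step (b) we have $\varphi^0\ne\psi$ and $r_u=w_u(\varphi^0_u-\psi_u)$. So $\varepsilon>0$ and the pair is $\varepsilon$-optimal. Lemma 1 preserves this during step (c). By Lemma 2, step (d) records $\varphi^*_v$. The other components of $\varphi^*$ therefore form the optimal solution of the smaller problem, and correctness follows by induction.

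*Number of operations.* If step (c) reaches $K=\lceil N\ln(\kappa N^2)\rceil$ rounds, then by (4) the current flow satisfies

$$\varepsilon\ \le\ \frac{\delta(\varphi^0)}{\kappa N^2}\ \le\ \frac{\delta(\varphi)}{N^2}.$$

Lemma 3 gives an arc with $|r_u|\ge N\varepsilon$, and the loop stops. Step (c) thus costs $O(MN^2\log(\kappa N))$. Step (a) costs $O(M+N^3)$ by Gaussian elimination, and step (b) costs $O(MN^2)$. There are at most $M$ deletions, and $N\le2M$, so the bound follows.

*Length of the numbers.* Each recorded value is one of the integers $b_v,c_v$, so every pass starts from integer data of polynomial length. Gaussian elimination keeps lengths polynomial (Edmonds, 1967). So does the maximum flow computation, which only adds and subtracts within the capacities. Hence $\psi$, $\pi^0$ and $\varphi^0$ have a common denominator $Q$ of polynomial length.

Throughout step (c), $\varepsilon$ and the potentials are multiples of $1/(QN^K)$. A cancellation stops when some $\varphi_u$ reaches a bound or the value $\bar\varphi_u+(\pi_j-\pi_i)/w_u$. So all flow values are multiples of $1/(QN^K\prod_u w_u)$. These denominators have polynomial length. So do the numerators, since the flows stay within their bounds and each round changes a potential by at most $\delta(\varphi^0)$. □

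This bound is within (1). The weights enter it only through the factor $\kappa$ in (4), and a better starting flow removes them. Orlin (1993) gives a strongly polynomial algorithm for capacitated flows with *linear* costs, using $O(m\log n\,(m+n\log n))$ operations on $n$ nodes and $m$ arcs.

**Theorem 2.** *Under the assumptions of Theorem 1, and if $M\le N^2$, problem (P) can be solved exactly in $O(M^2N^2\log N)$ operations on numbers of polynomial length.*

**Proof.** In the proof of Lemma 4, give both moves on $u$ the unit cost $w_u$, and send the surplus at minimum cost. Orlin's algorithm does this in $O(MN^2\log N)$ operations. The resulting $\varphi^0$ minimizes $\sum_u w_u|\varphi_u-\chi_u|$ over feasible flows. By (5), every feasible flow $\varphi$ then satisfies

$$\delta(\varphi^0)\le\sum_u w_u|\varphi^0_u-\psi_u|\le\sum_u w_u|\varphi_u-\psi_u|\le M\,\delta(\varphi).$$

So (4) holds with $\kappa=M$, and the proof of Theorem 1 applies with this value. □

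Theorem 2 meets Minoux's bound in its printed form as well.

## 6. Remarks and conclusions

The approximation bound of Minoux (1984, Theorem 1) follows from the same tools. For an $\varepsilon$-optimal pair, the cycle of Property 1 with $\varphi'=\varphi^*$ has $s_C(\varphi^*)\le0$ and $s_C(\varphi)\ge-N\varepsilon$. Hence $|\varphi_v-\varphi^*_v|\le N\varepsilon$ on every arc. Let $B\ge1$ bound the absolute values of the entries of $b$, $c$ and $\bar\varphi$. Any feasible flow, with $\pi=0$, is $2WB$-optimal. So one maximum flow computation followed by repeated rounds gives a feasible flow within Euclidean distance $\eta>0$ of $\varphi^*$, in $O(MN^2\log(2+MWB/\eta))$ operations.

For the exact solution, no pass of Algorithm A needs high accuracy. It only has to reduce its initial error by the factor $\kappa N^2$. It then hands a single integer to the next pass, and the fractional components of $\varphi^*$ all come from the last linear system. This is why no rounding procedure is required.
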